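# Grokking Beyond Norm Minimisation: Weight Decay Drives a Finite Cascade of Riemannian Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with a small weight decay $\lambda$ is currently understood as a two-phase process: the data are fitted in time of order $1$, and the norm is minimised in time of order $1/\lambda$. We describe the limit $\lambda\to0$ on the entire time axis, for every locally Lipschitz subanalytic loss and with no manifold or non-degeneracy assumption. In a bounded region, all macroscopic motion takes place on finitely many timescales $\lambda^{-\alpha}$, with rational exponents determined by the loss. Along subsequences, trajectories converge to a finite chain of stratified Riemannian gradient flows, and no length is lost between the links. The exponents $0$ and $1$ give the two known phases. Larger exponents give hidden phases, during which both the training loss and the norm are constant. For the square loss and almost every label vector, we prove that there is no hidden phase among interpolators. With structured labels, a hidden phase can be the cause of generalisation. We exhibit a two-layer quadratic network which, from every full-rank initialisation, reaches a minimum-norm interpolator at time $1/\lambda$ and recovers its teacher only at time $1/\lambda^3$.

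## 1 Introduction

A neural network can fit its training set long before it generalises. This delay, called *grokking* (Power et al., 2022), has a compelling explanation in terms of optimisation. Boursier, Pesme and Dragomir (2025) proved that gradient flow with a small weight decay $\lambda$ first follows the unregularised flow to a manifold of minimisers. It then follows the Riemannian gradient flow of the norm on that manifold, on the timescale $1/\lambda$.

Their theorem concerns smooth losses with a Morse–Bott manifold of minimisers, and times $t\le T/\lambda$. It determines the end point of training when the Riemannian flow converges to a strict local minimum of the norm. Overparameterised networks, however, have singular sets of minimisers and often have continua of minimum-norm solutions. The main question therefore remains: *what is the whole limiting trajectory, and is norm minimisation its last stage?*

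**Informal statement of the result.** Let $F$ be a locally Lipschitz subanalytic loss, such as that of a ReLU network or a transformer, and consider trajectories that stay in a fixed compact set.

**Theorem 1 (Main result, informal).** *As $\lambda\to0$, the following hold.*

1. ***(Finitely many timescales, Theorem 2.)*** *All motion takes place in a bounded number of time windows. Their durations are of order $\lambda^{-\alpha}$, where $\alpha$ ranges over a finite set of rationals that does not depend on the initialisation.*
2. ***(A cascade of Riemannian flows, Theorem 3.)*** *Along subsequences, the entire trajectory converges to a finite chain of stratified Riemannian gradient flows. Their potential is the loss if $\alpha=0$ and the norm if $\alpha=1$. All others have $\alpha>1$ and change neither the loss nor the norm.*
3. ***(Generic labels, Theorem 4.)*** *For the square loss and almost every label vector, all motion among interpolators has $\alpha=1$.*

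**Link with the grokking phenomenon.** The third statement says that, for labels with a density, norm minimisation accounts for everything that happens after interpolation. Grokking is usually observed with noiseless and highly structured labels, and there the conclusion can fail. In Theorem 5, the test error stays on a plateau after the norm has reached its global minimum, and falls to zero at time $\lambda^{-3}$. Thus neither a decrease of the norm nor a delay proportional to $1/\lambda$ is a general law of grokking by weight decay.

## 2 Related work

**Grokking as norm minimisation.** Liu et al. (2023) proposed this mechanism, and Lyu et al. (2024) established a version for homogeneous networks with large initialisation. The closest work is Boursier et al. (2025), which builds on Katzenberger (1991) and Li et al. (2022). Musat (2025) obtained a related result. Kim (2026, 2027) studies the $1/\lambda$ clock with momentum and in function space. Gning and Dohmatob (2026) find several phases in a solvable model, the slowest again of duration $1/\lambda$. To our knowledge, no earlier result classifies the timescales of weight decay or describes the motion on all of them.

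**Several timescales.** Nested slow manifolds and hidden timescales are known in singular perturbation theory under normal hyperbolicity (Cardin and Teixeira, 2017; Lizarraga et al., 2021). The selection of minimisers by successive terms of an energy expansion is the subject of Anzellotti and Baldo (1993). Sandier and Serfaty (2004) pass to the limit in gradient flows, given a scaling, a limit energy and suitable lower bounds. Agostiniani and Rossi (2017) treat slowly varying energies. Here the scalings and the limit energies are not given in advance. We prove that finitely many exist and that they exhaust the trajectory.

**Tame geometry.** We bound the length of trajectories by that of a curve of minimal slope, an idea of Kurdyka (1998) and D'Acunto and Kurdyka (2021); see also Bolte et al. (2010). Our exponents are defined through near-critical values, in the spirit of Yomdin (1983). They are analogous to the characteristic exponents of Kurdyka, Mostowski and Parusiński (2000), which describe one function near one point. Lemma 1 extends the projection formula of Bolte et al. (2007). Schechtman (2024) proved such a formula for limits of gradients of a convergent definable family. Our rescaled losses typically diverge almost everywhere, so the limit potential and its domain have to be constructed as well.

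## 3 Setting and preliminaries

Let $F:\mathbb R^d\to\mathbb R_+$, $R(w)=\frac12\|w\|^2$ and $F_\lambda=F+\lambda R$. A *trajectory* is a locally absolutely continuous curve $w:\mathbb R_+\to\mathbb R^d$ such that
$$\dot w(t)\in-\partial F_\lambda(w(t))\quad\text{for a.e. }t,$$
where $\partial$ is the Clarke subdifferential. For smooth $F$ this is gradient flow with weight decay. The *slope* is $\sigma_\lambda(w)=\operatorname{dist}(0,\partial F_\lambda(w))$. We write $|B|$ for the Lebesgue measure of $B\subset\mathbb R$, and *definable* means globally subanalytic.

**Assumption 1.** *$F$ is locally Lipschitz, and its restriction to every ball is definable.*

This assumption is in force throughout. It holds for the square and cross-entropy losses of networks built from ReLU, max-pooling and analytic operations such as tanh, GELU and softmax.

We fix a compact definable set $K$, for instance a ball, and study trajectories in $K$. If $\nabla F$ is locally Lipschitz and the unregularised flow from $w_0$ converges to a zero of $F$, then one ball contains the trajectories from $w_0$ for all small $\lambda$ (Appendix B.3).

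We use four known facts.

- **(O) O-minimality** (van den Dries and Miller, 1996). Definability is preserved by first-order constructions. Definable families of nonempty sets have definable selections, and definable sets and functions admit finite $C^1$ cell decompositions. A definable set with empty interior is null. A definable function of one variable is piecewise $C^1$ and monotone, with a bounded number of pieces in a definable family. As $\lambda\to0^+$, such a function is either eventually zero or asymptotic to $a\lambda^q$, with $a\ne0$ and $q\in\mathbb Q$.
- **(C) Chain rule** (Davis et al., 2020). If $f$ is locally Lipschitz and definable and $x$ is absolutely continuous, then for a.e. $t$, $(f\circ x)'(t)=\langle p,\dot x(t)\rangle$ for all $p\in\partial f(x(t))$.
- **(Ł) Łojasiewicz inequality** (Bolte et al., 2007). For such $f$ and any $\bar w$, there are $C$ and $\vartheta\in(0,1)$ with $|f(w)-f(\bar w)|^\vartheta\le C\operatorname{dist}(0,\partial f(w))$ near $\bar w$. In particular, $f(w)-f(\bar w)=o(\operatorname{dist}(0,\partial f(w)))$ as $w\to\bar w$.
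- **(P) Preparation** (Parusiński, 1994; van den Dries and Speissegger, 2002). The domain of a definable function $m(\lambda,r)$ has a finite definable partition such that, on each piece,
$$m(\lambda,r)=a(\lambda)\,|r-r_0(\lambda)|^q\,U(\lambda,r),$$
where $a$ and $r_0$ are definable, $r\neq r_0(\lambda)$, $q\in\mathbb Q$ and $\frac12\le U\le2$.

By (C), every trajectory satisfies, almost everywhere,
$$\tfrac{d}{dt}F_\lambda(w)=-\|\dot w\|^2,\qquad\|\dot w\|\ge\sigma_\lambda(w).\tag{1}$$

### 3.1 Effective landscapes and Riemannian flows

Let $\alpha\in\mathbb Q$, and let $c(\lambda)$ be bounded and definable. In the time $\tau=\lambda^\alpha t$, a trajectory is a subgradient curve of
$$g_\lambda=\lambda^{-\alpha}\big(F_\lambda-c(\lambda)\big).$$
Let $\mathcal J$ be the set of all finite limits
$$(w,h,p)=\lim_k\big(w_k,\ g_{\lambda_k}(w_k),\ p_k\big),\qquad\lambda_k\to0,\quad w_k\in K,\quad p_k\in\partial g_{\lambda_k}(w_k).\tag{2}$$
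The *effective landscape* of $(\alpha,c)$ is the projection $\Gamma$ of $\mathcal J$ onto the variables $(w,h)$. We call $\alpha$ its *rate* and $h$ the *height*.

**Lemma 1.** *$\Gamma$ is a finite disjoint union of graphs of definable $C^1$ functions $G:S\to\mathbb R$, on embedded $C^1$ manifolds $S$, such that*
$$P_{T_wS}\,p=\operatorname{grad}_SG(w)\qquad\text{whenever }w\in S\text{ and }(w,G(w),p)\in\mathcal J.$$

Here $P_{T_wS}$ is the orthogonal projection onto the tangent space, and $S$ carries the Euclidean metric. We fix such a decomposition. We call its members $(S,G)$ *sheets*, and the functions $G$ *effective potentials*.

**Definition (Phase).** A *phase* of this landscape is a nonconstant, locally absolutely continuous curve $u$ of finite length, defined on an open interval, with the following property. There is a nonincreasing function $h$ such that, for a.e. $\tau$,
$$(u,h,-\dot u)\in\mathcal J,\qquad\dot u=-\operatorname{grad}_SG(u),\qquad\dot h=-\|\dot u\|^2,\tag{3}$$
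where $(S,G)$ is the sheet containing $(u(\tau),h(\tau))$.

A phase is thus a Riemannian gradient flow that may pass from one sheet to another. Having finite length, it has a starting point and an end point.

## 4 Grokking as multi-timescale dynamics

### 4.1 Finitely many timescales

Let $\Sigma$ be the set of real $\alpha$ such that, for some $C$,
$$\limsup_{\lambda\to0}\ \lambda^{-\alpha}\,\big|\{F_\lambda(w):w\in K,\ \sigma_\lambda(w)\le C\lambda^\alpha\}\big|>0.$$
This definition involves only the loss and $K$. It expresses that there is enough energy to travel a distance of order one at speed $\lambda^\alpha$.

**Theorem 2.** *$\Sigma$ is a finite subset of $\{0\}\cup(\mathbb Q\cap[1,\infty))$. There are a list $\alpha_1,\dots,\alpha_N$ of its elements, possibly with repetitions, and constants $C,\kappa,\lambda_0>0$ with the following property. For every $\lambda<\lambda_0$, every $T\ge1$ and every trajectory $w$ in $K$, there are intervals $I_1,\dots,I_N$ such that*
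$$|I_j|\le T\lambda^{-\alpha_j},\qquad\int_{I_j}\|\dot w\|^2\le T\lambda^{\alpha_j},\qquad\int_{\mathbb R_+\setminus\bigcup_jI_j}\|\dot w\|\le C\,(T^{-\kappa}+\lambda^\kappa).$$

The second bound gives $\|w(t)-w(s)\|^2\le T\lambda^{\alpha_j}|t-s|$ on $I_j$. A macroscopic displacement inside $I_j$ therefore takes a time of exact order $\lambda^{-\alpha_j}$. The third bound covers the rest of the infinite time axis, however long the trajectory waits near saddles.

**Sketch of proof.** Let $m_\lambda(r)$ be the least slope on the level set $\{F_\lambda=r\}\cap K$. The measure $dr/m_\lambda(r)$ dominates the length of every trajectory, and its mass is bounded uniformly in $\lambda$. By (P), its density is piecewise comparable to a power of $|r-r_0|$. Such a measure concentrates at a single scale unless the power is $-1$. In that case, spreading over many scales costs a factor $\log(1/\lambda)$. The prefactor is a power of $\lambda$, so the mass can then stay bounded only by tending to zero.

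### 4.2 The cascade

The proof of Theorem 2 produces $N$ effective landscapes $(\alpha_j,c_j)$, which depend only on $F$ and $K$. From now on, *phase* means a phase of one of them.

**Theorem 3.** *Let $\lambda_k\to0$, and let $w_k$ be any trajectories of $F_{\lambda_k}$ in $K$. Along a subsequence, there are phases $u_1,\dots,u_\ell$, with $0\le\ell\le N$ and rates $\alpha(1),\dots,\alpha(\ell)\in\Sigma$, and times $t_{1,k}<\dots<t_{\ell,k}$, such that:*

1. *The curves $\tau\mapsto w_k(t_{i,k}+\tau\lambda_k^{-\alpha(i)})$ converge to $u_i$ locally uniformly on its interval of definition. Their derivatives converge in $L^1_{\rm loc}$.*
2. *The total length of $w_k$ converges to the sum of the lengths of the $u_i$.*
3. *If $\ell\ge1$, then $u_1$ starts at $\lim_kw_k(0)$, each $u_{i+1}$ starts where $u_i$ ends, and $u_\ell$ ends at $\lim_k\lim_{t\to\infty}w_k(t)$.*

Subsequences are unavoidable at this level of generality, since the initial points are arbitrary and nonsmooth flows need not be unique. The rates are not required to increase, which allows for a slow drift that destabilises a critical point and triggers a fast descent.

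**Sketch of proof.** In each window the rescaled velocities are bounded in $L^2$. Lemma 1 determines their component along the current sheet, while the velocity of the limit curve is tangent to that sheet almost everywhere. This identifies the limit. Any excess dissipation is singular in time, so it produces no length.

### 4.3 What each phase minimises

**Proposition 1.** *Let $\Gamma$ be the effective landscape of any pair $(\alpha,c)$. Put $F^\star=\lim_{\lambda\to0}c(\lambda)$ and $R^\star=\lim_{\lambda\to0}(c(\lambda)-F^\star)/\lambda$. For every $(w,h)\in\Gamma$:*

- *if $\alpha=0$, then $h=F(w)-F^\star$;*
- *if $\alpha=1$, then $0\in\partial F(w)$, $F(w)=F^\star$ and $h=R(w)-R^\star$;*
- *if $\alpha>1$, then $0\in\partial F(w)$, $F(w)=F^\star$ and $R(w)=R^\star$.*

Phases of rate $0$ are pieces of the unregularised flow. Phases of rate $1$ are Riemannian flows of the norm on strata of the critical set, now with singularities and kinks allowed. We call phases of rate $\alpha>1$ *hidden*, because the limiting curves of training loss and norm do not show them.

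Under the geometric hypothesis of Boursier et al., the first possible hidden phase has a universal potential.

**Proposition 2.** *Suppose that $F$ is $C^3$ and that, near each critical point in $K$, the critical set is a $C^1$ manifold with tangent spaces $\ker\nabla^2F$. Then $\Sigma\cap(1,2)=\emptyset$. Up to a constant, every effective potential of rate $2$ is*
$$G(w)=-\tfrac12\,w^\top\nabla^2F(w)^+\,w,$$
*where $+$ denotes the pseudo-inverse.*

At minimisers, $w^\top\nabla^2F(w)^+w$ is a measure of flatness. On the timescale $\lambda^{-2}$, weight decay thus prefers flatter solutions among those of equal norm, without any gradient noise.

### 4.4 Generic labels

Let $F(w)=\frac12\|f(w)-y\|^2$, where $f:\mathbb R^d\to\mathbb R^n$ collects the outputs on the training inputs. We assume only that $f$ is locally Lipschitz and definable on balls.

**Theorem 4.** *For Lebesgue-almost every $y$, the following hold.*

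1. *For every $K$, every phase contained in $\{F=0\}$ has rate $1$.*
2. *Let $w^\star$ be any local minimiser of the norm on $\{F=0\}$. If trajectories $w^\lambda$ satisfy $w^\lambda(t_\lambda)\to w^\star$ for some times $t_\lambda$, then their length after $t_\lambda$ tends to $0$. In particular, $\lim_{\lambda\to0}\lim_{t\to\infty}w^\lambda(t)=w^\star$.*

Boursier et al. obtain this double limit when $w^\star$ is a strict minimiser on a Morse–Bott manifold. Strictness fails in the presence of continuous norm-preserving symmetries, as in matrix factorisation. For generic labels, Theorem 4 removes both hypotheses. Its proof rests on the Hamilton–Jacobi equation $\partial_\lambda\Psi+\frac12\|\nabla_y\Psi\|^2=0$, which $\Psi=F_\lambda(w)/\lambda$ satisfies for each fixed $w$.

## 5 Examples

**A two-layer network that groks at time $\lambda^{-3}$.** Let $n\ge2$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. The student is the quadratic network $f_W(x)=\|W^\top x\|^2$, of any width at least $n+1$. Denote the rows of $W$ by $v_0,\dots,v_n$. The teacher is the single neuron $\langle\theta^\star,x\rangle^2$, where $\theta^\star=e_1+\dots+e_n$. The test error is
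$$\mathcal L(W)=\|WW^\top-\theta^\star\theta^{\star\top}\|_F.$$

Fix $0<a<n^{-1/2}$. For each $i=1,\dots,n$, the training set contains $e_i+ae_0$ twice and $e_i-ae_0$ once. All labels equal $1$, so the square loss is
$$F(W)=\frac14\sum_{i=1}^n\big(2(\varepsilon_i^+)^2+(\varepsilon_i^-)^2\big),\qquad\varepsilon_i^\pm=\|v_i\pm av_0\|^2-1.$$
The minimum-norm interpolators form the product of spheres
$$\mathcal N=\{v_0=0,\ \|v_1\|=\dots=\|v_n\|=1\}.$$
Let $X$ denote the Gram matrix of $v_1,\dots,v_n$.

**Theorem 5.** *Let $W^\lambda$ be the trajectory from any fixed $W_0$ of full row rank. As $\lambda\to0$:*

1. ***(Interpolation.)*** *The unregularised flow converges to an interpolator $W_1$ of full row rank.*
2. ***(Norm minimisation.)*** *$W^\lambda(\tau/\lambda)$ converges, locally uniformly in $\tau>0$, to the Riemannian flow of $R$ on $\{F=0\}$ started at $W_1$. This flow tends to a point $W_2\in\mathcal N$ with $\mathcal L(W_2)>0$.*
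3. ***(Plateau.)*** *$W^\lambda(t_\lambda)\to W_2$ whenever $\lambda^{-1}\ll t_\lambda\ll\lambda^{-3}$.*
4. ***(Grokking.)*** *$W^\lambda(\tau/\lambda^3)$ converges, locally uniformly in $\tau>0$, to the Riemannian flow on $\mathcal N$, started at $W_2$, of*
$$G=\frac\gamma2\,\mathbf 1^\top X^{-1}\mathbf 1,\qquad\gamma=\frac{1-na^2}{(16a)^2}.$$
*Along this flow, $0<\mathcal L\le Ce^{-2\gamma\tau/n}$. Moreover, $\lim_{\lambda\to0}\lim_{t\to\infty}\mathcal L(W^\lambda(t))=0$.*

*Explaining the grokking phenomenon.* Weight decay shrinks the fitted values of repeated and unrepeated inputs by different amounts. This forces $\langle v_i,v_0\rangle\approx\lambda/(16a)$ for every $i$. The cheapest such $v_0$ costs $\lambda^3G$, and this cost is smallest when all the $v_i$ coincide.

If the repetitions are removed, the interpolators and their norms are unchanged, yet the network stays on its plateau forever (Appendix C.1). Whether a network eventually generalises therefore cannot be read off from the norm on the interpolation set.

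**Every rational rate occurs.** The restriction on $\Sigma$ in Theorem 2 cannot be improved.

**Proposition 3.** *For every rational $\alpha>1$, there are a semialgebraic loss on $\mathbb R^2$ satisfying Assumption 1 and an initial point such that $w^\lambda(\tau/\lambda^\alpha)$ converges to a nonconstant curve on the unit circle.*

Adding such losses in independent pairs of coordinates realises any finite set of hidden rates along one trajectory.

## 6 Conclusion

In the limit of small weight decay, bounded training trajectories are finite cascades of stratified Riemannian flows. Interpolation and norm minimisation are the two fastest kinds. For generic labels no slower kind follows interpolation, while for structured labels a slower one can decide generalisation.

The general theorems control the duration of each transition but not the waiting times between transitions. They concern continuous time and bounded weights, so they do not cover separable classification. They also use subanalyticity, which is stronger than the o-minimality assumed by Boursier et al. Finally, the dataset of Theorem 5 was designed to be solvable. Whether hidden phases matter in benchmarks such as modular addition remains open.

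# Appendix

## A Main proofs

### A.1 Energy bands

For $r\in F_\lambda(K)$ and Borel sets $B\subset F_\lambda(K)$, put
$$m_\lambda(r)=\min\{\sigma_\lambda(w):w\in K,\ F_\lambda(w)=r\},\qquad\mu_\lambda(B)=\int_B\frac{dr}{m_\lambda(r)}.$$
The minimum is attained because $\sigma_\lambda$ is lower semicontinuous. Given a trajectory and an interval $B$, let $I(B)=\{t:F_\lambda(w(t))\in B\}$. By (1), this is an interval.

**Lemma 2.** *There is $L$ such that $\mu_\lambda(F_\lambda(K))\le L$ for all $\lambda\in(0,1)$. Every trajectory in $K$ satisfies $\int_{I(B)}\|\dot w\|\le\mu_\lambda(B)$ for every interval $B\subset F_\lambda(K)$.*

*Proof.* Select a minimiser $x_\lambda(r)$, definably in $(\lambda,r)$. By (O), its coordinates have boundedly many monotone $C^1$ pieces in $r$. As $K$ is bounded, $\int\|x_\lambda'\|\le L$ for some $L$. Applying (C) to $F_\lambda(x_\lambda(r))=r$ gives $1\le m_\lambda(r)\|x_\lambda'(r)\|$ almost everywhere, which proves the first claim. It also shows that the definable set $\{m_\lambda=0\}$ is null, hence finite.

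Let $e(t)=F_\lambda(w(t))$. On the preimage of a finite set, $\dot e=0$ almost everywhere, so $\dot w=0$ almost everywhere there. Elsewhere, (1) gives $\|\dot w\|\le-\dot e/m_\lambda(e)$. Integrate and substitute $r=e(t)$. ∎

In particular, every trajectory in $K$ has length at most $L$ and converges.

**Lemma 3.** *There is a finite family of disjoint open intervals $B=B(\lambda)\subset F_\lambda(K)$, with definable endpoints, that covers $F_\lambda(K)$ up to finitely many points for all small $\lambda$. For some constants $C,\kappa>0$, each of these bands is of one of two kinds.*

- ***Inert:*** *$\mu_\lambda(B)\le C\lambda^\kappa$.*
- ***Active:*** *there are $\alpha\in\mathbb Q$ and intervals $B^A\subset B$, with definable endpoints and increasing in $A\ge2$, such that*
$$\mu_\lambda(B^2)\ge1/C,\qquad\mu_\lambda(B\setminus B^A)\le CA^{-\kappa},\qquad A^{-C}\le\lambda^{-\alpha}m_\lambda\le A^C\ \text{ on }B^A.$$

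*Proof.* Apply (P) to $m_\lambda(r)$ and refine the partition into cells. For small $\lambda$, the fibres of the cells are points or open intervals with definable endpoints. On each interval $B$,
$$m_\lambda\asymp a(\lambda)x^q,\qquad x=|r-r_0(\lambda)|\in(x_-(\lambda),x_+(\lambda)),$$
and $a>0$ by Lemma 2. By (O), the ratio $x_+/x_-$ is either bounded or tends to infinity, where the second case includes $x_-=0$. Each exponent $\nu$ below is rational by (O), and nonnegative by Lemma 2.

*Bounded ratio.* Then $m_\lambda\asymp ax_+^q\asymp\lambda^\alpha$ on $B$ for some rational $\alpha$, and $\mu_\lambda(B)\asymp(x_+-x_-)\lambda^{-\alpha}\asymp\lambda^\nu$. The band is inert if $\nu>0$. If $\nu=0$, it is active with $B^A=B$.

*Unbounded ratio, $q=1$.* Finiteness of $\mu_\lambda(B)$ forces $x_->0$. Hence
$$\mu_\lambda(B)\asymp a^{-1}\log(x_+/x_-)\asymp\lambda^\nu\log(1/\lambda).$$
This is bounded, so $\nu>0$ and the band is inert.

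*Unbounded ratio, $q\ne1$.* Put $x_*=x_+$ if $q<1$, and $x_*=x_-$ if $q>1$. In the latter case, finiteness again forces $x_->0$. Let $B^A$ be the part of $B$ where $x_*/A<x<Ax_*$. Integration gives
$$\mu_\lambda(B)\asymp\mu_\lambda(B^2)\asymp x_*^{1-q}/a\asymp\lambda^\nu,\qquad\mu_\lambda(B\setminus B^A)\le CA^{-|1-q|}\lambda^\nu.$$
On $B^A$, the function $m_\lambda$ is within a factor $2A^{|q|}$ of $ax_*^q\asymp\lambda^\alpha$, for some rational $\alpha$. The band is inert if $\nu>0$ and active if $\nu=0$. ∎

Let $B_1,\dots,B_N$ be the active bands, let $\alpha_j$ be their exponents, and let $c_j(\lambda)$ be the midpoint of $B_j^2$. The pairs $(\alpha_j,c_j)$ are the landscapes of Section 4.2. Lemmas 2 and 3, together with (1), give a constant $\eta>0$ such that
$$\eta\lambda^{\alpha_j}\le|B_j^2|\le|B_j^A|\le LA^C\lambda^{\alpha_j},\qquad|I(B_j^A)|\le LA^C\lambda^{-\alpha_j}.\tag{4}$$
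Every level in $B_j^2$ contains a point of $K$ with slope $O(\lambda^{\alpha_j})$. By compactness,
$$\text{every }h\in(-\eta/2,\eta/2)\text{ is a height in the landscape of }(\alpha_j,c_j).\tag{5}$$

### A.2 Proof of Proposition 1

Take a sequence as in (2), and write $\lambda$ for $\lambda_k$. Then
$$F(w_k)+\lambda R(w_k)=c(\lambda)+\lambda^\alpha(h+o(1)),\qquad\sigma_0(w_k)=O(\lambda^\alpha+\lambda).\tag{6}$$
The case $\alpha=0$ follows at once. If $\alpha>0$, then $F(w)=F^\star$, and $0\in\partial F(w)$ because $\partial F$ has a closed graph. By (Ł),
$$F(w_k)=F^\star+o(\lambda^\alpha+\lambda).\tag{7}$$
For $\alpha\ge1$, substitute (7) into (6), subtract $F^\star$ and divide by $\lambda$. ∎

### A.3 Proof of Theorem 2

*Windows.* If $T\ge L2^C$, choose $A$ with $LA^C=T$ and put $I_j=I(B_j^A)$. The first two bounds follow from (4) and (1). By Lemmas 2 and 3, the length outside these intervals is $O(A^{-\kappa}+\lambda^\kappa)$. This is the third bound, after renaming constants. For smaller $T$, take empty intervals and enlarge the constant.

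*Identification of $\Sigma$.* Each $\alpha_j$ belongs to $\Sigma$ by (4). Conversely, let $\alpha\in\Sigma$. There are $C_1,\epsilon>0$ such that $|\{m_\lambda\le C_1\lambda^\alpha\}|\ge2\epsilon\lambda^\alpha$ along a sequence $\lambda\to0$. Lemma 2 gives $|\{m_\lambda\le s\}|\le Ls$ for all $s>0$. Hence
$$D=\{\epsilon\lambda^\alpha/L\le m_\lambda\le C_1\lambda^\alpha\}$$
satisfies $|D|\ge\epsilon\lambda^\alpha$ and $\mu_\lambda(D)\ge\epsilon/C_1$. For a large fixed $A$ and small $\lambda$, the set $D$ must therefore meet some $B_j^A$. Thus $\lambda^\alpha\asymp\lambda^{\alpha_j}$ along a subsequence, and $\alpha=\alpha_j$.

*Excluded rates.* If $\alpha_j<0$, every height is $0$, since $F_\lambda-c_j$ is bounded on $K$. If $0<\alpha_j<1$, then (6) and (7) show that every height equals $\lim_{\lambda\to0}\lambda^{-\alpha_j}(F^\star-c_j(\lambda))$. Both conclusions contradict (5). ∎

### A.4 Proof of Theorem 3

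**Lemma 4.** *Fix any pair $(\alpha,c)$, and let $\lambda_k\to0$. Let $u_k:[\tau_0,\tau_1]\to K$ solve $\dot u_k\in-\partial g_{\lambda_k}(u_k)$, and suppose that the functions $h_k=g_{\lambda_k}\circ u_k$ are uniformly bounded. Along a subsequence, $u_k\to u$ uniformly, $h_k\to h$ pointwise and $\dot u_k\to\dot u$ in $L^1$. The limit satisfies (3) almost everywhere.*

*Proof.* **Compactness.** Since $\dot h_k=-\|\dot u_k\|^2$, the velocities are bounded in $L^2$. By the Arzelà–Ascoli and Helly theorems, we may assume that $u_k\to u$ uniformly, $\dot u_k\rightharpoonup\dot u$ in $L^2$, and $h_k\to h$ pointwise with $h$ nonincreasing. Fatou's lemma gives $\liminf_k\|\dot u_k(\tau)\|<\infty$ for a.e. $\tau$. At such times, $(u(\tau),h(\tau))\in\Gamma$.

**The equation.** Let $(S,G)$ be the sheet containing this point, and put
$$P(\tau)=P_{T_{u(\tau)}S},\qquad q(\tau)=\operatorname{grad}_SG(u(\tau)).$$
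These functions are measurable. Lemma 1 gives $\|q\|\le\liminf_k\|\dot u_k\|$, so $q\in L^2$.

Among the times spent in a given sheet, only countably many are isolated. At any other such time where $(u,h)$ is differentiable, its derivative is tangent to that sheet. Hence, almost everywhere,
$$P\dot u=\dot u,\qquad\dot h=\langle q,\dot u\rangle.$$

For a.e. $\tau$, every limit point $p$ of $-\dot u_k(\tau)$ satisfies $(u,h,p)\in\mathcal J$, and so $Pp=q$. Therefore, for every $M$,
$$(P\dot u_k+q)\,\mathbf 1_{\{\|\dot u_k\|\le M\}}\to0\quad\text{almost everywhere}.$$
The sets $\{\|\dot u_k\|>M\}$ have measure $O(M^{-2})$, uniformly in $k$. Thus $P\dot u_k\to-q$ in measure, and in $L^1$ by the $L^2$ bound. Since also $P\dot u_k\rightharpoonup P\dot u=\dot u$, we obtain $\dot u=-q$ and $\dot h=-\|\dot u\|^2$.

**Strong convergence.** Put $\phi(\tau)=-h(\tau)-\int_{\tau_0}^\tau\|\dot u\|^2$, so that $\dot\phi=0$ almost everywhere. Expanding the square shows that, for $s<t$,
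$$\int_s^t\|\dot u_k-\dot u\|^2\longrightarrow\phi(t)-\phi(s).$$
Let $\rho\ge0$ be a weak $L^2$ limit point of $\|\dot u_k-\dot u\|$. By Cauchy–Schwarz,
$$\Big(\frac1{t-s}\int_s^t\rho\Big)^2\le\frac{\phi(t)-\phi(s)}{t-s}.$$
Letting $t\downarrow s$ gives $\rho=0$ almost everywhere. Hence $\dot u_k\to\dot u$ in $L^1$. A further subsequence converges almost everywhere, which gives $(u,h,-\dot u)\in\mathcal J$. ∎

*Proof of Theorem 3.* Write $I_k(B)$ for the interval $I(B)$ of the trajectory $w_k$. Pass to a subsequence such that $w_k(0)$ converges. We may also assume that, for every active band $B$ and every integer $A\ge2$, the lengths of $w_k$ on $I_k(B)$ and $I_k(B^A)$ converge, to $\Lambda(B)$ and $\Lambda(B^A)$. By Lemmas 2 and 3,
$$\Lambda(B^A)\uparrow\Lambda(B),\qquad\operatorname{length}(w_k)\to\sum_{B\text{ active}}\Lambda(B).$$
Discard the bands with $\Lambda(B)=0$.

Fix a remaining band, with landscape $(\alpha,c)$. Choose $A_0$ with $\Lambda(B^{A_0})>0$, choose $t_k\in I_k(B^{A_0})$, and put $\tilde w_k(\tau)=w_k(t_k+\tau\lambda_k^{-\alpha})$. For $A\ge A_0$, the interval $J_k^A=\lambda_k^\alpha(I_k(B^A)-t_k)$ contains $0$ and has length at most $LA^C$. After a diagonal extraction, its endpoints converge to those of an open interval $J^A$.

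By (4), on $J_k^A$ we have
$$|g_{\lambda_k}(\tilde w_k)|\le LA^C,\qquad\int_{J_k^A}\|\dot{\tilde w}_k\|^2\le LA^C.$$
Hence $\tilde w_k$ has length at most $\sqrt{LA^C\epsilon}$ on any subinterval of $J_k^A$ of duration $\epsilon$. In particular, $J^A$ is nonempty.

Lemma 4 and another diagonal extraction give a limit $u$ on $J=\bigcup_AJ^A$ that satisfies (3), with the convergence required in statement 1. By the $L^1$ convergence of velocities, and the preceding bound near the endpoints of $J^A$, the length of $u$ on $J^A$ is $\Lambda(B^A)$. Its total length is therefore $\Lambda(B)>0$, so $u$ is a phase. Ordering the bands by decreasing energy proves statements 1 and 2.

Given $\epsilon>0$, choose a compact subinterval for each phase so that the phases have total length less than $\epsilon$ outside these subintervals. By statements 1 and 2, for large $k$ the length of $w_k$ outside the corresponding time intervals is less than $2\epsilon$. These intervals are ordered in time, and convergence on them is uniform. Each of the gaps in statement 3 is thus at most $3\epsilon$. Let $\epsilon\to0$. ∎

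### A.5 Proof of Proposition 2

Let $1<\alpha\le2$, take a sequence as in (2), and write $\lambda$ for $\lambda_k$. By Proposition 1, its limit $w$ lies on the critical manifold $\mathcal M$, with $F(w)=F^\star$ and $R(w)=R^\star$. Write $w_k=x_k+\nu_k$, where $x_k$ is a nearest point of $\mathcal M$ and $\nu_k$ is normal to $\mathcal M$ at $x_k$.

The Hessian $H_k=\nabla^2F(x_k)$ is uniformly invertible on the normal space, and $\nabla F(w_k)=O(\lambda)$. Hence $\nu_k=O(\lambda)$, and Taylor expansion of $\nabla F_\lambda(w_k)=O(\lambda^\alpha)$ gives
$$H_k\nu_k+\lambda x_k=O(\lambda^\alpha).$$
The normal component gives $\nu_k=-\lambda H_k^+x_k+o(\lambda)$. The tangential component gives $\operatorname{grad}_{\mathcal M}R(x_k)=O(\lambda^{\alpha-1})$. Applying (Ł) to $R$ in a definable $C^1$ chart of $\mathcal M$ yields $R(x_k)=R^\star+o(\lambda^{\alpha-1})$. Consequently,
$$\begin{aligned}F_\lambda(w_k)&=F^\star+\tfrac12\nu_k^\top H_k\nu_k+\lambda R(x_k)+\lambda\langle x_k,\nu_k\rangle+O(\lambda^3)\\&=F^\star+\lambda R^\star-\tfrac{\lambda^2}2\,w^\top\nabla^2F(w)^+w+o(\lambda^\alpha).\end{aligned}$$
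If $\alpha<2$, all heights coincide, so $\alpha\notin\Sigma$ by (5). If $\alpha=2$, the height is the stated potential plus a constant. ∎

### A.6 Proof of Theorem 4

**Statement 1.** A phase of rate $0$ decreases $F$, so it cannot lie in $\{F=0\}$. Suppose that a phase of rate $\alpha>1$ does. Proposition 1 gives $c(\lambda)=O(\lambda)$ for its landscape. By (4), for a large integer $k$ and all $\lambda<1/k$, both $c(\lambda)$ and $c(\lambda)+\lambda^\alpha/k$ lie in $B^2$. Enlarging $k$, we obtain for every $\lambda<1/k$ points $w_0,w_1$ and subgradients $p_i\in\partial F_\lambda(w_i)$ with
$$\|w_i\|\le k,\quad\|p_i\|\le k\lambda^\alpha,\quad F_\lambda(w_i)\le k\lambda,\quad F_\lambda(w_1)-F_\lambda(w_0)=\lambda^\alpha/k.\tag{8}$$
Let $Y_{\alpha,k}$ be the definable set of labels $y$ with this property. There are countably many pairs $(\alpha,k)$, so it suffices to show that each $Y_{\alpha,k}$ has empty interior.

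Suppose that it contains an open ball $V$. Choose $w_i,p_i$ in (8) definably in $(y,\lambda)\in V\times(0,1/k)$, and put
$$\Psi_i=\frac{\|f(w_i)-y\|^2}{2\lambda}+R(w_i),\qquad\nu_i=\frac{y-f(w_i)}\lambda.$$
By the Clarke sum and chain rules,
$$p_i\in\lambda w_i+\sum_l(f_l(w_i)-y_l)\,\partial f_l(w_i).$$
Apply (C) to each $f_l$ along coordinate lines in $(y,\lambda)$. For a.e. $(y,\lambda)$, this gives
$$\nabla_y\Psi_i=\nu_i+\lambda^{-1}(D_yw_i)^\top p_i,\qquad\partial_\lambda\Psi_i=-\tfrac12\|\nu_i\|^2+\lambda^{-1}\langle p_i,\partial_\lambda w_i\rangle.\tag{9}$$
The exceptional set is definable and null. So, for a.e. $y$, (9) holds for all small $\lambda$.

Every bounded definable function $\varphi$ on $V\times(0,1/k)$ satisfies, for a.e. $y$,
$$\nabla_y\varphi=O(1),\qquad\partial_\lambda\varphi=o(1/\lambda)\qquad(\lambda\to0).\tag{10}$$
Indeed, $\int_V\|\nabla_y\varphi\|\,dy$ is bounded uniformly in $\lambda$, because $\varphi$ has boundedly many monotone pieces on each coordinate line. By Fatou's lemma, $\liminf_{\lambda\to0}\|\nabla_y\varphi\|<\infty$ for a.e. $y$, and this lower limit is a limit by (O). Likewise, $\lambda\partial_\lambda\varphi$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $\varphi$ unbounded.

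Fix $y$ for which (9) holds and (10) applies to $\Psi_i$ and to the coordinates of $w_i$. By (8), $\Psi_1-\Psi_0=\lambda^{\alpha-1}/k$ does not depend on $y$. The first identity in (9) then gives $\nu_i=O(1)$ and $\nu_1-\nu_0=O(\lambda^{\alpha-1})$. The second gives
$$\frac{\alpha-1}k\,\lambda^{\alpha-2}=\partial_\lambda(\Psi_1-\Psi_0)=O(\lambda^{\alpha-1})+o(\lambda^{\alpha-2}),$$
which is impossible since $\alpha>1$.

**Statement 2.** Restart the trajectories at $t_\lambda$. By Lemma 5 below, they stay in a fixed ball. If their lengths do not tend to zero, Theorem 3 gives a phase $u$ that starts at $w^\star$.

Its rate is not $0$, since $F$ cannot decrease below zero. By Proposition 1, $F$ is then constant along $u$, so $u$ lies in $\{F=0\}$ and has rate $1$. Proposition 1 and (3) give
$$R(u(\tau))\le R(w^\star)-\int^\tau\|\dot u\|^2,$$
where the integral starts at the beginning of the phase. Hence $R(u(\tau))<R(w^\star)$ whenever $u(\tau)\ne w^\star$. Such points occur arbitrarily close to $w^\star$, contradicting local minimality. ∎

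## B Auxiliary proofs

### B.1 A chain rule in the limit

We show that every definable $C^1$ curve $z(s)=(w(s),h(s),p(s))$ in $\mathcal J$ satisfies
$$h'=\langle p,w'\rangle.\tag{11}$$

The sets $\mathcal J_\lambda=\{(w,g_\lambda(w),p):w\in K,\ p\in\partial g_\lambda(w)\}$ form a definable family of compact sets. In particular, $\mathcal J$ is definable. For each $s$, the definable function $\lambda\mapsto\operatorname{dist}(z(s),\mathcal J_\lambda)$ has lower limit zero, so it tends to zero. Select a nearest point $z_\lambda(s)=(w_\lambda,h_\lambda,p_\lambda)(s)\in\mathcal J_\lambda$, definably in $(\lambda,s)$.

By cell decomposition, for small $\lambda$ all coordinates of $z_\lambda$ are $C^1$ and monotone between finitely many definable break points. These points have limits in $[-\infty,\infty]$ as $\lambda\to0$. Let $[s_0,s_1]$ avoid those limits. On this interval, monotone functions converge pointwise to continuous ones. Hence $z_\lambda\to z$ uniformly, and $\int_{s_0}^{s_1}\|w_\lambda'\|$ is bounded. By (C),
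$$h_\lambda(s_1)-h_\lambda(s_0)=\int_{s_0}^{s_1}\langle p_\lambda,w_\lambda'\rangle=\int_{s_0}^{s_1}\langle p,w_\lambda'\rangle+o(1).$$
Integration by parts shows that the right side tends to $\int_{s_0}^{s_1}\langle p,w'\rangle$. So (11) holds outside a finite set, and everywhere by continuity. ∎

### B.2 Proof of Lemma 1

The set $\Gamma$ contains no vertical interval $\{w\}\times(h_0,h_1)$. Otherwise, a definable selection $p(h)$ with $(w,h,p(h))\in\mathcal J$ would be $C^1$ on a subinterval, where (11) would read $1=0$. A $C^1$ cell decomposition therefore writes $\Gamma$ as a finite disjoint union of graphs $(S,G)$.

We refine each graph by induction on $\dim S$. Dimension zero is trivial. Let $S'\subset S$ be the definable set where the projection formula fails for some $p$, and select such a $p(w)$ definably.

Suppose that $\dim S'=\dim S$. Then $p$ is $C^1$ on a cell that is open in $S$. Every tangent vector of this cell is the velocity of a definable $C^1$ curve in it. Applying (11) along these curves gives $P_{T_wS}\,p(w)=\operatorname{grad}_SG(w)$, a contradiction.

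Thus $\dim S'<\dim S$. Decompose $S$ into cells compatibly with $S'$. Those of full dimension are open in $S$ and avoid $S'$, so they satisfy the formula. The others are handled by induction. ∎

### B.3 Bounding the trajectories

**Lemma 5.** *Let $F(\bar w)=0$, and let $w^\lambda$ be trajectories with $w^\lambda(0)\to\bar w$. There are times $t_\lambda=o(1/\lambda)$ such that $w^\lambda\to\bar w$ uniformly on $[0,t_\lambda]$ and $F_\lambda(w^\lambda(t))\le C\lambda$ for all $t\ge t_\lambda$. In particular, for small $\lambda$ the trajectories stay in a fixed ball.*

*Proof.* Let $t_\lambda$ be the first time at which $F\le\lambda$. Take a bounded neighbourhood of $\bar w$ on which (Ł) holds. At its points with $F>\lambda$, we have $F_\lambda\le CF$ and $\sigma_0\ge F^\vartheta/C\gg\lambda$. Hence $\sigma_\lambda\ge F_\lambda^\vartheta/C'$ there.

By (1), the length travelled before reaching $t_\lambda$ or leaving the neighbourhood is $O(F_\lambda(w^\lambda(0))^{1-\vartheta})=o(1)$. So the trajectory does not leave before $t_\lambda$. Its speed is at least $\lambda^\vartheta/C'$ until then, which gives $t_\lambda=o(\lambda^{-\vartheta})$. Afterwards, $\lambda R\le F_\lambda\le\lambda(1+R(\bar w)+o(1))$. ∎

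Suppose that $\nabla F$ is locally Lipschitz and that the unregularised flow from $w_0$ converges to $\bar w$. By continuous dependence on $\lambda$, the trajectories from $w_0$ track that flow up to times $T_\lambda\to\infty$, which may be taken to grow arbitrarily slowly. Lemma 5 then applies from time $T_\lambda$.

## C Applications

### C.1 Proof of Theorem 5

Put $\beta=1-na^2$ and $\delta=1/(16a)$, so that $\gamma=\beta\delta^2$. The interpolation set is
$$Z=\{\langle v_i,v_0\rangle=0,\ \ \|v_i\|^2+a^2\|v_0\|^2=1\ \text{ for }i=1,\dots,n\}.$$
On $Z$ we have $R=\frac n2+\frac\beta2\|v_0\|^2$, whose minimisers form $\mathcal N$.

**Step 1: interpolation.** Let $x_l$ be the $3n$ inputs and $r_l$ their residuals. Put $Q=\sum_lr_lx_lx_l^\top$ and $M=WW^\top$. The unregularised flow is $\dot W=-QW$. Since $\|x_l\|^2=1+a^2$,
$$\frac d{dt}\Big(\operatorname{tr}M-\frac{\log\det M}{1+a^2}\Big)=-2\sum_lr_l(r_l+1)+2\sum_lr_l\le0.$$
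So $M$ stays in a compact set of positive definite matrices. A bounded polynomial gradient flow converges, and its limit $W_1$ is here a critical point of full row rank. Thus $Q=0$ at $W_1$.

The $2n$ distinct matrices $x_lx_l^\top$ are linearly independent, as their $(i,i)$ and $(0,i)$ entries show. Hence $W_1\in Z$. The same independence shows that the gradients of the $\varepsilon_i^\pm$ are independent at every $W$ of full row rank. Near such points, $Z$ is a smooth manifold.

**Step 2: norm minimisation.** At a full-rank point of $Z$, put $\varrho=a^2\|v_0\|^2\in(0,1)$. The Riemannian flow of $R$ is
$$\dot v_i=\frac{\beta\varrho}{1-\beta\varrho}\,v_i\quad(i\ge1),\qquad\dot v_0=-\frac{\beta(1-\varrho)}{1-\beta\varrho}\,v_0.\tag{12}$$
Indeed, this field is tangent to $Z$, and $\dot W+W$ is a multiple of the normal vector $\nabla\sum_i(\varepsilon_i^++\varepsilon_i^-)$.

The flow (12) only rescales rows, so it keeps full rank at all finite times. Since $\varrho\to0$, it converges to the point $W_2\in\mathcal N$ obtained from $W_1$ by setting $v_0=0$ and normalising the other rows. These rows are independent and $n\ge2$, so $\mathcal L(W_2)>0$.

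By Appendix B.3, there are times $t_\lambda^1=o(1/\lambda)$ with $W^\lambda(t_\lambda^1)\to W_1$, after which $F_\lambda/\lambda$ is bounded. Apply Lemma 4 with $(\alpha,c)=(1,0)$, starting at $t_\lambda^1$. Every limit $u$ starts at $W_1$ and lies in $Z$.

At a full-rank point $W\in Z$, every $p$ in (2) is a limit of $W_k+\nabla F(W_k)/\lambda_k$. The second term lies in the span of the independent gradients $\nabla\varepsilon_i^\pm(W_k)$. Hence $p-W$ is normal to $Z$, and $u$ solves (12) as long as it has full rank. By uniqueness, $u$ is the solution described above, and the whole family converges. This proves statement 2.

By Proposition 1, $h=R(u)$ almost everywhere. As $h$ is monotone and $R(u)$ is continuous, equality holds at every $\tau>0$. A diagonal argument gives times $t_\lambda^2$, with $\lambda t_\lambda^2\to\infty$ as slowly as we wish, such that
$$W^\lambda(t_\lambda^2)\to W_2,\qquad F_\lambda(W^\lambda(t_\lambda^2))=n\lambda/2+o(\lambda).\tag{13}$$
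We take $t_\lambda^2=o(\lambda^{-2})$.

**Step 3: descent to energy $\lambda^3$.** Define
$$b_i^+=2\varepsilon_i^++\tfrac\lambda2,\qquad b_i^-=\varepsilon_i^-+\tfrac\lambda2,\qquad c(\lambda)=\tfrac{n\lambda}2-\tfrac{3n\lambda^2}{32}.$$
Completing squares gives
$$E:=F_\lambda-c(\lambda)=\sum_i\Big(\frac{(b_i^+)^2}8+\frac{(b_i^-)^2}4\Big)+\frac{\lambda\beta}2\|v_0\|^2.\tag{14}$$
With $s_i=b_i^++b_i^-$ and $d_i=b_i^+-b_i^-$, we have
$$\nabla_{v_i}E=s_iv_i+ad_iv_0,\qquad\nabla_{v_0}E=a\sum_i(d_iv_i+as_iv_0)+\lambda\beta v_0.\tag{15}$$
The identity $4a\langle v_i,v_0\rangle=\varepsilon_i^+-\varepsilon_i^-$ gives
$$\langle v_i,v_0\rangle=\lambda\delta+O(\|b\|).\tag{16}$$

Write $g=\|\nabla E\|$. At $W_2$, the right sides of (15) define an injective linear map of $(s,d)$, because $v_1,\dots,v_n$ are independent. Hence, near $W_2$,
$$\|b\|\le C(g+\lambda\|v_0\|).\tag{17}$$
Take the inner product of $\nabla_{v_0}E$ with $v_0$, and use (16) and then (17):
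$$\begin{aligned}\lambda\beta\|v_0\|^2&\le g\|v_0\|+C\|b\|\big(\lambda+\|b\|+\|v_0\|^2\big)\\&\le C\big(g\|v_0\|+g\lambda+g^2+\lambda^2\|v_0\|\big)+C\lambda\|v_0\|^2(\lambda+\|v_0\|).\end{aligned}$$
For small $\lambda$ and in a small fixed neighbourhood of $W_2$, the last term can be absorbed on the left. Young's inequality then gives $\lambda\|v_0\|^2\le C(g^2/\lambda+\lambda^3)$. By (14) and (17),
$$E\le C_0\,(g^2/\lambda+\lambda^3).\tag{18}$$

As long as the trajectory is in this neighbourhood and $E>2C_0\lambda^3$, we have $-\dot E=g^2\ge\lambda E/(2C_0)$. By (13), $E=o(\lambda)$ at time $t_\lambda^2$. This stage therefore has length at most $\sqrt{8C_0E(t_\lambda^2)/\lambda}=o(1)$, so the trajectory cannot leave the neighbourhood during it. Its duration is $O(\lambda^{-1}\log(1/\lambda))$.

We obtain times $t_\lambda^3=o(\lambda^{-2})$ such that $W^\lambda\to W_2$ uniformly on $[t_\lambda^2,t_\lambda^3]$, and $0\le E\le2C_0\lambda^3$ at all later times.

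**Step 4: the hidden phase.** Apply Lemma 4 with the pair $(3,c)$, starting at $t_\lambda^3$. By (14), every limit $u$ lies in $\mathcal N$, and it starts at $W_2$. At points of $\mathcal N$ where $X$ is invertible, put
$$\xi=X^{-1}\mathbf 1,\qquad z=\sum_i\xi_iv_i.$$
Then $\langle v_i,z\rangle=1$ for all $i$, and $\|z\|^2=\sum_i\xi_i=\mathbf 1^\top X^{-1}\mathbf 1\ge1$.

Consider a sequence as in (2) converging to such a point. Both $E$ and $g$ are $O(\lambda^3)$. By (14), $v_0=O(\lambda)$. Inequality (17) also holds near this point, so $b=O(\lambda^2)$. Along a subsequence, $v_0/\lambda\to\zeta$ and $ad_i/\lambda^2\to\hat d_i$. Equations (15) and (16) yield
$$\sum_i\hat d_iv_i+\beta\zeta=0,\qquad\langle v_i,\zeta\rangle=\delta.$$
Hence $\zeta=\delta z$ and $\hat d_i=-\beta\delta\xi_i$.

By (14), the height is $\frac\beta2\|\zeta\|^2=G$. By (15), the component of $\lambda^{-3}\nabla_{v_i}E$ orthogonal to $v_i$ tends to $-\gamma\xi_i(z-v_i)$. As long as $X$ is invertible, $u$ therefore solves
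$$\dot v_i=\gamma\,\xi_i\,(z-v_i).\tag{19}$$
Since $dG=-\gamma\sum_i\xi_i\langle z,dv_i\rangle$, this is the Riemannian flow of $G$ on $\mathcal N$.

We have $\|z-v_i\|^2=\|z\|^2-1$ and $\|\xi\|^2\ge\|z\|^4/n\ge1/n$. Along (19), it follows that
$$\frac d{d\tau}(\|z\|^2-1)=-2\gamma\|\xi\|^2(\|z\|^2-1)\le-\frac{2\gamma}n(\|z\|^2-1),$$
$$\frac d{d\tau}\log\det X=2\gamma\big(\|\xi\|^2-\|z\|^2\big)\ge-2\gamma\|z(0)\|^2.$$
The second inequality shows that $X$ stays invertible. So (19) has a unique global solution, along which $\mathcal L>0$, and the whole family converges to it. Since $1-X_{ij}=\frac12\|v_i-v_j\|^2\le2(\|z\|^2-1)$, the first inequality gives the exponential bound on $\mathcal L$.

Convergence is uniform on compact intervals of rescaled time starting at $t_\lambda^3$. Together with Step 3, where we may choose $t_\lambda^2\le t_\lambda$, this proves statement 3.

**Step 5: infinite time.** As in Step 2, $E/\lambda^3$ converges to $G(u(\tau))$ at each $\tau>0$. Moreover, $G(u(\tau))\to\gamma/2$ as $\tau\to\infty$. Since $E$ is nonincreasing, the end point of $W^\lambda$ satisfies $E\le(\gamma/2+o(1))\lambda^3$.

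By (14) and (16), at this end point $b=O(\lambda^{3/2})$ and
$$\|v_0\|\le(1+o(1))\lambda\delta,\qquad\|v_i\|\to1,\qquad\langle v_i,v_0\rangle=(1+o(1))\lambda\delta.$$
Hence $\|v_i-v_0/(\lambda\delta)\|\to0$ for every $i\ge1$, and $\mathcal L\to0$. ∎

**Without repetitions.** Steps 1 and 2 are unchanged. In Step 3, take $b_i^\pm=\varepsilon_i^\pm+\lambda/2$ and $c(\lambda)=n\lambda/2-n\lambda^2/8$. Both denominators in (14) become $4$, and (16) holds with $\delta=0$. The same computation gives (18) without the term $\lambda^3$. The total length after $t_\lambda^2$ is then $o(1)$, so the final test error tends to $\mathcal L(W_2)>0$.

### C.2 Proof of Proposition 3

Let $s=\alpha/(\alpha-1)$, and start from $(0,1)$ with the loss
$$F(w)=\Big(2+\frac{w_1}{\max(\|w\|,1/2)}\Big)\,\big|\|w\|-1\big|^s.$$
Use polar coordinates $(\rho,\theta)$. Along any trajectory,
$$0\ge F_\lambda-\lambda/2\ge|\rho-1|^s-\lambda|\rho-1|\ge-\lambda^\alpha.$$
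Thus $\rho\to1$ uniformly in time, and Lemma 4 applies with the pair $(\alpha,\lambda/2)$.

Along a sequence as in (2), the radial derivative of $F_\lambda$ is $O(\lambda^\alpha)$. This gives $s(2+\cos\theta)|\rho-1|^{s-1}\sim\lambda$. The angular component of the gradient is $-\rho^{-1}\sin\theta\,|\rho-1|^s$. Every limit curve therefore solves
$$\dot\theta=\frac{\sin\theta}{\big(s(2+\cos\theta)\big)^\alpha},\qquad\theta(0)=\frac\pi2.$$
This equation has a unique solution, which is nonconstant. ∎
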